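# THE INVERSE PROBLEM FOR LEVEL CORRELATIONS OF DETERMINISTIC PLUS RANDOM HAMILTONIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H=H_0+\varphi$, where $H_0$ is deterministic and bounded, and $\varphi$ has weight $\exp(-N\,{\rm Tr}\,V)$ for a confining polynomial $V$. When $H_0=0$ and $V$ is convex, the smoothed large $N$ two-level correlator depends only on the end points of the spectrum. We prove that once the limiting eigenvalue distribution of $H_0$ is not a point mass, the correlator alone determines both this distribution and the polynomial $V$, up to a constant moved from $\varphi$ to $H_0$. The potential may have any number of cuts and may be critical. If the disorder is a sum of an unknown number of independent matrices of this kind, the density and the correlator together still determine the limiting spectrum of $H_0$ up to a shift. If randomly rotated fixed matrices are also allowed, they leave finitely many possibilities, and sometimes more than one.

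## 1. Introduction

Let $H=H_0+\varphi$ be an $N\times N$ Hermitian matrix. The norm of the deterministic part is bounded in $N$, and its eigenvalue distribution tends to a probability measure $\nu$. The random part is drawn from

$$P(\varphi)=Z^{-1}\exp[-N\,{\rm Tr}\,V(\varphi)].\tag{1.1}$$

By a *potential* we mean a real polynomial $V$ of even degree $d\ge2$ with positive leading coefficient, its constant term being ignored. The large $N$ Green's functions are

$$G(z)=\sum_{p\ge0}z^{-p-1}\lim\frac1N\langle{\rm Tr}H^p\rangle,\tag{1.2}$$

$$C(z,w)=\sum_{p,q\ge1}c_{pq}z^{-p-1}w^{-q-1},\qquad c_{pq}=\lim\langle{\rm Tr}H^p\,{\rm Tr}H^q\rangle_c .\tag{1.3}$$

Their discontinuities give the density of levels and the smoothed two-level correlation. If the spectrum of $\varphi$ has several cuts, the covariances may oscillate with $N$ [4]. We therefore allow in (1.3) any subsequence along which all of them converge, and call each such $C$ a *correlator* of $H$.

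For $H_0=0$ and a regular single cut, $C$ retains nothing of $V$ but the end points of the cut [2,3]. Brézin, Hikami and Zee [1] examined what happens when $H_0$ is added. With $u=z-\Sigma(z)$, where $\Sigma$ is the self-energy, they found for Gaussian disorder

$$C(z,w)=\partial_z\partial_w\log\frac{u(z)-u(w)}{z-w}.\tag{1.4}$$

They also computed the first correction for a quartic potential, and observed that it does not affect the double pole at short distance. The direct problem has since been solved by the addition laws for $G$ [5] and for $C$ [6,7].

We ask the opposite question: which pairs $(\nu,V)$ have the same correlator? We know of no earlier treatment of it. The closest inverse problem is free deconvolution, which recovers $\nu$ from the density when the law of the noise is known [8], or within one-parameter families [9]. Some such knowledge is needed there, because a semicircular $\nu$ can be traded against Gaussian disorder without changing the density.

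We proceed in steps. Sections 2 and 3 put the known formulas for $C$ in a form valid for every potential. Section 4 inverts them explicitly when $V''>0$. Section 5 proves a sum rule, which gives the main result in section 6: **if $\nu$ is not a point mass, a correlator determines $\nu$ and the polynomial $V$, up to the change $(H_0,\varphi)\to(H_0+b,\varphi-b)$.** Neither the density nor the degree of $V$ has to be known. Section 7 treats disorder made of several independent terms.

The following picture, which is not used in the proofs, explains the result. When $C+(z-w)^{-2}$ is continued to other sheets, further double poles appear where $u(z)=u(w)$ and where $G(z)=G(w)$. They have opposite signs. For $H_0=0$ one has $u=1/G$, and the two families cancel. Otherwise their positions carry information about the model. For a general $\nu$ no such continuation exists, so we shall replace the sheets by field automorphisms. The study of $f(z)-f(w)$ through monodromy groups is classical [10], and relations among subgroups are a familiar source of coincidences between spectra or Jacobians [11].

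## 2. A general polynomial potential without $H_0$

We treat Green's functions as formal series. Functions of one variable lie in the field $\mathcal M=\mathbb C((1/z))$, and functions of two variables in the fraction field of $\mathbb C[[1/z,1/w]]$. The symbols $[\ ]_-$ and $[\ ]_+$ select the negative and the non-negative powers of $z$.

Put $X(z)={\rm Tr}(z-\varphi)^{-1}$. Then $\langle X\rangle/N$ tends to the Stieltjes transform $G_V$ of the equilibrium measure [3], and all centered moments of ${\rm Tr}\,\varphi^p$ are bounded in $N$ (Appendix A). Passing to a further subsequence, we may assume that $\langle X(z)X(w)\rangle_c$ has a limit $C_V$.

Integration by parts in (1.1) gives the equations of motion

$$\langle X(z)^2-N[V'X(z)]_-\rangle=0,$$

$$\big\langle\big(X(z)^2-N[V'X(z)]_-\big)X(w)\big\rangle=-\partial_w\Big\langle\frac{X(z)-X(w)}{z-w}\Big\rangle .$$

Set $y=V'-2G_V$. Since the centered moments are bounded, the limits of these equations are

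$$y^2=V'^2-4[V'G_V]_+,\tag{2.1}$$

$$y(z)C_V(z,w)=[V'(z)C_V(z,w)]_++\partial_w\frac{G_V(z)-G_V(w)}{z-w}.\tag{2.2}$$

From (2.2),

$$y(z)\big[1+2(z-w)^2C_V\big]=V'(z)-2G_V(w)-2(z-w)G_V'(w)+2(z-w)^2[V'C_V]_+ .$$

Hence $S(z,w)=y(z)y(w)[1+2(z-w)^2C_V]$ contains no negative power of $z$. By symmetry it contains none of $w$, so it is a polynomial. Thus

$$C_V(z,w)+\frac1{(z-w)^2}=\frac1{2(z-w)^2}\Big(1+\frac{S(z,w)}{y(z)y(w)}\Big),\qquad S(z,z)=y(z)^2.\tag{2.3}$$

This is the form familiar from multi-cut models [4]. We shall need nothing more about $S$.

By (2.1), $y^2$ is a polynomial of degree $2d-2$. If $y$ were rational it would be a polynomial, and so would $G_V\sim1/z$, which is absurd. So $\mathbb C(z,G_V)=\mathbb C(z,y)$ is a quadratic extension of $\mathbb C(z)$. The sum of $G_V$ and its conjugate is $V'$, so that $G_V$ determines $V$.

On the compact Riemann surface of this field, $z$ has two simple poles $\infty_\pm$, at which $y\sim\pm V'$. The function $G_V=(V'-y)/2$ is finite elsewhere. Therefore

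$$G_V(\infty_+)=0,\qquad G_V\text{ has a single pole, at }\infty_-,\text{ of odd order }d-1.\tag{2.4}$$

## 3. Two-point function with non-zero $H_0$

Call a series $f=z+f_0+f_1/z+\cdots$ *normalized*, and write

$$\Delta f=\frac{f(z)-f(w)}{z-w},\qquad B_f=\frac{f'(z)f'(w)}{(f(z)-f(w))^2}=\frac1{(z-w)^2}+\partial_z\partial_w\log\Delta f .$$

Two normalized series which generate the same field are related by a Möbius map. They therefore differ by a constant.

With section 7 in view, we take

$$H=H_0+\varphi_1+\cdots+\varphi_m\tag{3.1}$$

with independent terms. Each $\varphi_j$ is either drawn from (1.1) with its own potential, or has a *fixed spectrum*. The latter means $\varphi_j=U_jD_jU_j^*$, with $U_j$ Haar unitary and $D_j$ subject to the same hypotheses as $H_0$.

Let $G_j,C_j$ be the Green's functions of the $j$-th term, $G_0$ being the Stieltjes transform of $\nu$. For a fixed spectrum, $C_j=0$. Put $F=1/G$, define normalized series $\omega_j$ by $G_j(\omega_j)=G$, and write $u=\omega_0$ as in (1.4). The addition law for $G$ is [5]

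$$z=u+\sum_{j=1}^m(\omega_j-F).\tag{3.2}$$

The addition law for $C$ is

$$C+B_z=B_u+\sum_{j=1}^m(\mathcal B_j-B_F),\qquad\mathcal B_j=B_{\omega_j}+\omega_j'(z)\omega_j'(w)\,C_j(\omega_j(z),\omega_j(w)).\tag{3.3}$$

To obtain it, define $\mathcal R$ by $C+B_z=B_F+G'(z)G'(w)\mathcal R(G(z),G(w))$. By ref. [6] (Theorems 2.8 and 2.11, and eq. (6)), $\mathcal R$ is additive for independent unitarily invariant matrices. The hypotheses are that the normalized means and the covariances of their traces of powers converge, and that the higher cumulants tend to zero. A Haar rotation of $H_0$ does not change the law of the spectrum of $H$. This proves (3.3) when all the spectra are fixed.

With several cuts the higher cumulants need not vanish, so we condition on the eigenvalues of the terms. Let $M$ denote the normalized traces of their powers. By the Weingarten expansion [7], the conditional mean of $N^{-1}{\rm Tr}H^p$ and the conditional covariance of ${\rm Tr}H^p,{\rm Tr}H^q$ are polynomials in $M$, of bounded degree and with convergent coefficients. Moreover $M-\langle M\rangle=O(1/N)$ in every $L^r$, by Appendix A.

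The average of the conditional covariance thus tends to its value for fixed spectra. In the covariance of the conditional means we may linearize in $M$, with an error $O(1/N)$. Linearizing (3.2) at fixed $G$ gives

$$\delta G(z)=\sum_j\omega_j'(z)\,\delta G_j(\omega_j(z)).$$

By independence, this contributes exactly the terms of (3.3) which contain $C_j$. Hence (3.3) holds in general.

We attach a subfield $E_j$ of $\mathcal M$ to each term. For a fixed spectrum, $\mathcal B_j=B_{\omega_j}$ and $E_j=\mathbb C(\omega_j)$. For a potential, dropping the index $j$ and using (2.3),

$$\mathcal B=\theta B_\omega,\qquad\theta=\frac12\Big(1+\frac{S(\omega(z),\omega(w))}{y(\omega(z))\,y(\omega(w))}\Big),\qquad E=\mathbb C(\omega,y(\omega))=\mathbb C(\omega,F).\tag{3.4}$$

In this case section 2 gives

$$[E:\mathbb C(\omega)]=2,\qquad[E:\mathbb C(F)]=d-1.\tag{3.5}$$

## 4. Explicit inversion for a convex potential

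Take a single random term with $V''>0$. After a constant has been moved to $H_0$, the limiting spectrum of $\varphi$ is an interval $[-2a,2a]$. Define the normalized series $\xi$ by $\omega=\xi+a^2/\xi$. Then $E=\mathbb C(\xi)$, and the universal one-cut formula [2,3] says that $\mathcal B=B_\xi$. Integrating (3.3), we get

$$\Psi(z,w):=\exp\sum_{p,q\ge1}\frac{c_{pq}}{pq}z^{-p}w^{-q}=\frac{\Delta u\,\Delta\xi}{\Delta F}.\tag{4.1}$$

As a check, $V=x^2/2+gx^4$ gives $G=\xi^{-1}+4ga^6\xi^{-3}$. Then $\Delta F/\Delta\xi=1+4gG(z)G(w)+O(g^2)$, which is the extra factor found in ref. [1].

The coefficient of $1/w$ in $\log\Delta f$ is $-[f(z)]_-$, and (3.2) reads $u+\xi-F=z-a^2/\xi$. Hence

$$\sum_{p\ge1}\frac{c_{p1}}p\,z^{-p}=\frac{a^2}{\xi(z)},\qquad a^2=c_{11}.\tag{4.2}$$

So the correlator gives $\xi$ and $\omega$. Inserting $\Delta u=\Delta F+1-\Delta\omega$ in (4.1), we find

$$(\Psi-\Delta\xi)\,\Delta F=\Delta\xi\,(1-\Delta\omega).\tag{4.3}$$

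The right side begins with $-\sigma^2/(zw)$, where $\sigma^2$ is the variance of $\nu$.

If $\sigma=0$, equation (4.3) reads $0=0$, and $F$ is left free. This is the universality of ref. [2]. If $\sigma>0$, it gives $\Delta F$, and hence $F$ up to an additive constant. The constant is fixed by (2.4), since the rational function of $\xi$ which equals $F$ must vanish at $\xi=0$. Finally $u=z+F-\omega$, and the equations $G_0(u)=G_V(\omega)=1/F$ give $\nu$ and $V$.

For other potentials, the unknown polynomial $S$ prevents us from using (4.2), and a different argument is needed.

## 5. A sum rule for the double poles

Let $\Omega$ be an algebraic closure of $\mathcal M$, and let $\Gamma$ be its group of automorphisms over $\mathbb C$. For a subfield $E\supset\mathbb C$, let $\Gamma_E$ be the subgroup fixing $E$ pointwise, and $1_E$ the indicator function of $\Gamma_E$. When $E=\mathbb C(f)$ we write $\Gamma_f$ and $1_f$.

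We use two standard facts. The fixed field of $\Gamma_E$ is $E$. If $E'/E$ is finite, the cosets of $\Gamma_{E'}$ in $\Gamma_E$ correspond to the $[E':E]$ embeddings of $E'$ in $\Omega$ over $E$.

Suppose that

$$\sum_in_i\,\theta_iB_{f_i}=0\tag{5.1}$$

is a finite relation, with integers $n_i$ and normalized series $f_i$. Each term either has $\theta_i=1$ and $E_i=\mathbb C(f_i)$, or is of the form (3.4) with $\omega=f_i$.

The map $g\otimes h\mapsto g(z)h(w)$ is injective on $\mathcal M\otimes_{\mathbb C}\mathcal M$. So, for each $\gamma\in\Gamma$, the rule

$$g(z)h(w)\longmapsto\gamma(g)\sum_{k\ge0}h^{(k)}\frac{t^k}{k!}\tag{5.2}$$

defines a ring homomorphism into $\Omega[[t]]$. It sends $f(z)-f(w)$ to $\gamma f-f-tf'-\cdots$, which is not zero. The denominator of $\theta$ is sent to a unit. We may thus apply (5.2) to (5.1), with values in $\Omega((t))$.

If $\gamma f\ne f$, the image of $\theta B_f$ has no pole in $t$. If $\gamma f=f$, the image of $B_f$ begins with $t^{-2}\gamma(f')/f'$. For a term (3.4) we then have $\gamma y(f)=\pm y(f)$. Since $S(f,f)=y(f)^2$, the image of $\theta$ begins with $(1\pm1)/2$. The coefficient of $t^{-2}$ therefore gives

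$$\sum_in_i\,1_{E_i}(\gamma)\,\frac{\gamma(f_i')}{f_i'}=0.\tag{5.3}$$

It remains to remove the weights $\gamma(f_i')/f_i'$. Put $f_i$ and $f_j$ in the same *class* if they are algebraically dependent over $\mathbb C$. In that case, differentiating their irreducible relation shows that $f_i'/f_j'\in\mathbb C(f_i,f_j)$. If $\gamma$ fixes both, it fixes this ratio, and their weights agree. So the non-zero terms of (5.3) in one class share a single non-zero weight.

To isolate one class, let $L\subset\Omega$ be the common algebraic closure of its fields. The transcendence degree of $\Omega$ over $L$ is infinite, because the series $\exp(z^{-k})$, $k\ge1$, are algebraically independent over $\mathbb C$. Choose a finite part $T$ of a transcendence basis over $L$ such that all the $f_j$ and $\gamma^{-1}f_j$ are algebraic over $L(T)$. Choose $\eta\in\Gamma_L$ which exchanges $T$ with a disjoint part $T'$ of the basis.

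If $f_j$ is outside the class, $\eta f_j$ is algebraic over $L(T')$ and does not lie in $L$. It is therefore not algebraic over $L(T)$, and so $\gamma\eta f_j\ne f_j$. On $L$, on the other hand, $\gamma\eta$ agrees with $\gamma$. Applying (5.3) to $\gamma\eta$, we obtain the following.

**Sum rule.** *The relation (5.1) implies that $\sum_in_i1_{E_i}=0$ on $\Gamma$. This remains true when the sum is restricted to any one class.*

## 6. Uniqueness for an arbitrary polynomial potential

Let $(\nu,V)$ and $(\tilde\nu,\tilde V)$ have a common correlator, and suppose that $\nu$ is not a point mass. Then

$$\mathbb C(u)\ne\mathbb C(F),\tag{6.1}$$

since otherwise $G_0(u)=1/(u-{\rm const})$. By (3.3) and the sum rule,

$$1_u+1_E+1_{\tilde F}=1_{\tilde u}+1_{\tilde E}+1_F.\tag{6.2}$$

Appendix B shows that such an identity can hold in only two ways. Either the two triples of subgroups agree up to order, or they have no common member and the intersection of all six has index dividing $4$ in each of them.

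In the second case $E\ne\mathbb C(F)$. By (3.5), the index $[\Gamma_F:\Gamma_E]=d-1$ would then be an odd number larger than $1$ which divides $4$. This is impossible. Hence, as lists up to order,

$$\{\mathbb C(u),\,E,\,\mathbb C(\tilde F)\}=\{\mathbb C(\tilde u),\,\tilde E,\,\mathbb C(F)\}.\tag{6.3}$$

We also have, from (3.2),

$$\omega-\tilde u-F=\tilde\omega-u-\tilde F.\tag{6.4}$$

We first show that $E=\tilde E$. If not, (6.3) gives $E=\mathbb C(s)$ with $s$ one of $\tilde u,F$, and $\tilde E=\mathbb C(\tilde s)$ with $\tilde s$ one of $u,\tilde F$. The two remaining series generate the same field, so they differ by a constant. Equation (6.4) becomes

$$\omega-s=\tilde\omega-\tilde s+{\rm const}.$$

By (3.5), $\omega$ is a rational function of $s$ of degree two, and it equals $s+O(1)$ at infinity. So $\omega-s$ has exactly one simple pole, and it generates $E$. Likewise $\tilde\omega-\tilde s$ generates $\tilde E$. Then $E=\tilde E$, a contradiction.

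Now remove $E=\tilde E$ from (6.3). By (6.1) we must have $\mathbb C(u)=\mathbb C(\tilde u)$ and $\mathbb C(F)=\mathbb C(\tilde F)$. With (6.4), this gives real constants $b,c$ such that

$$\tilde u=u+b,\qquad\tilde F=F+c,\qquad\tilde\omega=\omega+c-b.$$

On the Riemann surface of $E$, the functions $\omega$ and $\tilde\omega$ have the same two poles. By (2.4), $F$ takes the values $\infty$ and $0$ at these points, and so does $\tilde F$. Hence $c=0$. It follows that $\tilde G_0(u+b)=G_0(u)$ and $G_{\tilde V}(\omega-b)=G_V(\omega)$. Since $G_V$ determines $V$, we have proved:

**(A)** *Let $V,\tilde V$ be any two polynomial potentials, and let $\nu$ not be a point mass. If $(\nu,V)$ and $(\tilde\nu,\tilde V)$ have a common correlator, then for some real $b$ the measure $\tilde\nu$ is the translate of $\nu$ by $b$, and $\tilde V(x)=V(x+b)$.*

Ref. [1] asked whether the compact form (1.4) extends to non-Gaussian disorder. Its order $g$ calculation rules out the choice $u=z-\Sigma$, but one might hope for another function. Suppose that $C=\partial_z\partial_w\log\Delta s$ for some normalized $s$. Then $1_u+1_E=1_s+1_F$, and by Appendix B the field $\mathbb C(F)$ equals $\mathbb C(u)$ or $E$. In view of (6.1) and (3.5): *if $\nu$ is not a point mass, the only polynomial potentials with a correlator of this form are the quadratic ones.*

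## 7. Several independent random terms

We now compare two sums (3.1), with $m$ and $\tilde m$ random terms, which have the same $G$ and a common correlator. They share the series $F$, and the sum rule gives

$$1_u+\sum_{j=1}^m(1_{E_j}-1_F)=1_{\tilde u}+\sum_{j=1}^{\tilde m}(1_{\tilde E_j}-1_F).\tag{7.1}$$

The group $\Gamma_{\tilde u}$ determines $\tilde u$ up to a constant. Since $\tilde G_0(\tilde u)=G$, it determines $\tilde\nu$ up to a translation.

Suppose first that all the random terms come from potentials. Then every $E_j$ and $\tilde E_j$ contains $F$, and the two sums in (7.1) vanish outside $\Gamma_F$. Hence $\Gamma_u\setminus\Gamma_F=\Gamma_{\tilde u}\setminus\Gamma_F$. A group is generated by the complement of any proper subgroup. So if this set is not empty, $\Gamma_u=\Gamma_{\tilde u}$.

If it is empty, $F$ lies in both $\mathbb C(u)$ and $\mathbb C(\tilde u)$, which means that $G_0$ and $\tilde G_0$ are rational. Being Stieltjes transforms, they have only simple poles. Thus $u$ and $\tilde u$, as algebraic functions of $F$, are unramified over $F=0$. By (2.4), each $E_j$ and $\tilde E_j$ is totally ramified there.

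Take a finite Galois extension of $\mathbb C(F)$ containing all these fields, and let $\tau\in\Gamma_F$ extend its monodromy around $F=0$. Then $\tau$ fixes $u$ and $\tilde u$. Its powers run cyclically through all the $d_j-1$ embeddings of $E_j$ over $\mathbb C(F)$, where $d_j$ is the degree of the $j$-th potential. So for any $\gamma\in\Gamma_F$, the average of $1_{E_j}(\gamma\tau^k)$ over a period in $k$ is $1/(d_j-1)$. The same reasoning applies to $\tilde E_j$.

Averaging (7.1) over $\gamma\tau^k$ now shows that $1_u-1_{\tilde u}$ is constant on $\Gamma_F$. It vanishes at the identity, so again $\Gamma_u=\Gamma_{\tilde u}$. We conclude:

**(B)** *Among Hamiltonians whose disorder is any finite sum of independent matrices with polynomial potentials, $G$ and $C$ determine $\nu$ up to a translation.*

The individual potentials are no longer determined. For $a^2>3$, the convex potential

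$$V_a(x)=\frac{a^2-3}{2a^4}\,x^2+\frac{x^4}{4a^6}$$

has $G_{V_a}=\xi^{-1}+\xi^{-3}$, where $x=\xi+a^2/\xi$. Indeed the values of this function at $\xi$ and $a^2/\xi$ add up to $V_a'(x)$. Two terms with potentials $V_{a_1},V_{a_2}$ therefore share the same $\xi(z)$, and

$$z=u+2(\xi-F)+\frac{a_1^2+a_2^2}{\xi},\qquad C+B_z=B_u+2B_\xi-2B_F.$$

For every $H_0$, both $G$ and $C$ depend on $a_1,a_2$ only through $a_1^2+a_2^2$.

Next we allow fixed spectra in both sums. Move the terms $1_F$ in (7.1) so that each side is a sum of indicators, and restrict to the class of $\tilde u$. Evaluation at the identity shows that the two sides have the same number $n\ge1$ of terms. Let $K$ be the field generated by those of $\mathbb C(u),E_1,\dots,E_m,\mathbb C(F)$ which belong to this class. It is finite over each of them.

On $\Gamma_K$ the left side equals $n$, so $\Gamma_K\subset\Gamma_{\tilde u}$. On $\Gamma_{\tilde u}$ the left side is positive, so $\Gamma_{\tilde u}$ lies in the union of the groups of those fields. This union consists of finitely many cosets of $\Gamma_K$, and $\Gamma_{\tilde u}$ is a union of some of them. The classes and the cosets available depend only on the first sum. Hence:

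**(C)** *Among all sums (3.1), with any number of terms of either kind, given $G$ and $C$ are compatible with only finitely many measures $\nu$ up to translation.*

If both sums have a single random term, of fixed spectrum, then (7.1) and Appendix B show that the two spectra are determined up to translations and their exchange.

With one more term a non-trivial coincidence occurs. Let $H_0$ have eigenvalues $\pm1$ in equal proportions, as in the first example of ref. [1], so that $F=u-1/u$. Add two fixed spectra, $D_1=H_0$ and a semicircular $D_2$ of variance $4$. Then $\omega_1=u$ and $\omega_2=F+4/F$, so

$$z=2u-F+\frac4F,\qquad C=\partial_z\partial_w\log\Big[\frac{(\Delta u)^2}{\Delta F}\Big(1-\frac4{F(z)F(w)}\Big)\Big].\tag{7.2}$$

Let $s_\pm(x)$ be the normalized solution of $x=s+2/(s\mp1)$, namely

$$s_\pm(x)=\tfrac12\Big[x\pm1+\sqrt{(x\mp1)^2-8}\,\Big].$$

It maps the upper half plane into itself. Hence $G_0(s_\pm(x))$ is the Stieltjes transform of a compactly supported probability measure $\mu_\pm$.

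Take a second Hamiltonian with $\tilde\nu=\mu_+$ and a single fixed spectrum $\mu_-$. The series $\omega_\pm=u+2/(u\mp1)$ satisfy $G_{\mu_\pm}(\omega_\pm)=G$ and $\omega_++\omega_--F=z$. So it has the same $G$. Its correlator is $\partial_z\partial_w\log(\Delta\omega_+\Delta\omega_-/\Delta F)$. This equals (7.2) because, with $p=u(z)$ and $q=u(w)$,

$$\Big(1-\frac2{(p-1)(q-1)}\Big)\Big(1-\frac2{(p+1)(q+1)}\Big)=1-\frac{4pq}{(p^2-1)(q^2-1)}.$$

The measures $\mu_\pm$ have variance $3$, while the first three spectra have variances $1,1,4$. The two Hamiltonians thus have the same density and the same correlator, although no spectrum of one is a translate of a spectrum of the other. Finiteness in (C) cannot be improved to uniqueness.

## 8. Discussion

These results are consistent with universality at short distance. The sum rule attaches to a correlator the integer-valued function $1_u+1_E-1_F$. Its value at the identity is $1$ for every model, and this is the universal double pole. Its other values are what distinguish one model from another. When $\nu$ is a point mass, the first and last terms cancel and only the curve of $\varphi$ remains. By (A), this is the only case in which two essentially different polynomial potentials can give the same correlator.

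We end with two remarks on the hypotheses.

(1) In (A) the potentials cannot be arbitrary functions. Let $Y$ be an $N\times N'$ standard complex Gaussian matrix, with $N'/N\to c^{-2}$ and $0<c<1$. Put $\tilde\varphi=cYY^*/N-1/c$, whose potential contains a logarithm. Here $\tilde\omega-\tilde F=1/(\tilde F-c)$ and $\mathcal R=0$ [6], so (1.4) holds. Given $\nu$, define a probability measure $\tilde\nu$ by $1/\tilde G_0=1/G_0+c$. Then (3.2) becomes $z=\tilde u+G_0(\tilde u)$. This model therefore has the same correlator as $\nu$ with $V=x^2/2$.

(2) We have used the exact limiting correlator on the whole spectrum. We have not estimated how errors in it propagate to $\nu$ and $V$. Nor have we decided whether the correlations within one band of a spectrum with gaps would suffice.

## Appendix A: The centered moments of ${\rm Tr}\,\varphi^p$

We use the argument of Breuer and Duits [12]. Let $\pi_n$ be the orthonormal polynomials for $e^{-NV}$. Let $J$ be their Jacobi matrix, and $\Pi$ the projection on the indices $n<N$. Integration by parts gives

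$$\int xV'(x)\,\pi_n(x)^2e^{-NV(x)}dx=\frac{2n+1}N.$$

We have $xV'\ge\alpha x^2-\beta$ for some $\alpha,\beta>0$. So $\sum_kJ_{nk}^2=\int x^2\pi_n^2e^{-NV}dx$ is bounded, uniformly in $N$ and $n\le2N$. In particular $N^{-1}\langle{\rm Tr}\,\varphi^p\rangle=N^{-1}{\rm Tr}\,\Pi J^p$ is bounded for each $p$. Weak convergence of the mean density [3] thus implies convergence of its moments.

As formal series in $s$,

$$\log\langle e^{s{\rm Tr}\varphi^p}\rangle=\log\det{}_{N\times N}(\Pi e^{sJ^p}\Pi)=\sum_{k\ge1}\frac{(-1)^{k+1}}k{\rm Tr}\big[\Pi(e^{sJ^p}-1)\big]^k.$$

The $r$-th cumulant is therefore a fixed linear combination of the traces ${\rm Tr}(\Pi J^{pl_1}\cdots\Pi J^{pl_k})$ with $l_1+\cdots+l_k=r$. For $r\ge2$ the coefficients add up to zero, because $\log e^s=s$.

Each trace differs from ${\rm Tr}\,\Pi J^{pr}$ only through closed paths of length $pr$ which visit both an index $<N$ and an index $\ge N$. The number of these paths and their weights are bounded in $N$. So all cumulants of order at least two are bounded, and hence so are all centered moments.

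## Appendix B: Sums of two or three subgroups

Suppose that subgroups of a group satisfy $\sum_{i=1}^n1_{A_i}=\sum_{i=1}^n1_{A_i'}$, where $1_A$ is here the indicator of $A$.

Let $n=2$, and let $A_1$, say, be maximal among the four under inclusion. It lies in $A_1'\cup A_2'$. No group is the union of two proper subgroups, so $A_1$ lies in one of the two, and by maximality equals it. Cancelling this term, we see that the two pairs agree.

Let $n=3$. If the triples have a common member, we cancel it, and they agree by the case $n=2$. Suppose they have none. The set where the sum equals $3$ is $I=\bigcap A_i=\bigcap A_i'$. Let $A_1$, say, be maximal among the six. It is the union of the three proper subgroups $K_j=A_1\cap A_j'$, whose intersection is $I$. By a theorem of Scorza [13], $[A_1:I]=4$. We recall its proof.

No two of the $K_j$ cover $A_1$, so we can choose $x_j$ lying in $K_j$ only. If $h\in K_1\cap K_2$, then $hx_3$ lies in neither $K_1$ nor $K_2$. It lies in $K_3$, and so does $h$. Thus all pairwise intersections equal $I$.

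If $x\in K_1\setminus I$, then $xx_2$ and $x_1x_2$ lie outside $K_1\cup K_2$, hence in $K_3$. So $xx_1^{-1}\in K_1\cap K_3=I$. By symmetry, $A_1$ is the disjoint union of $I,Ix_1,Ix_2,Ix_3$.

Each of the six subgroups contains $I$ and lies in a maximal one. The index of $I$ in each of them therefore divides $4$.
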